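\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\SW}{\mathrm{SWAP}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\Fid}{\mathrm F}
\newcommand{\Fmin}{\mathrm F_{\min}}
\newcommand{\Dd}{\mathrm D_\diamond}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Estimating Diamond Distance and Worst-Case Fidelity\\
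Is Nearly Quadratic in the Dimension\\ Plus the Smaller Kraus Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many uses of two quantum channels on $\C^d$ are needed to estimate their diamond distance or their worst-case fidelity. If one channel has Kraus rank at most $q$, we give an estimator with $(d^2+q^2)\operatorname{poly}(1/\eps)\log d$ queries. Neither channel has to be known, and the other may have any rank. Process tomography takes order $d^4$ queries under this promise, and order $d^2q$ when both ranks are bounded. A lower bound against all adaptive strategies shows that, at inverse-polylogarithmic accuracy, the complexity is $\widetilde\Theta(d^2+q^2)$, even when the low-rank channel is known.

For a unitary target, $O(d^2/\eps^2)$ nonadaptive queries estimate the diamond-norm error of an arbitrary noisy implementation. At rank $q=d$, adaptivity is essential: at fixed accuracy the complexity is $\widetilde\Theta(d^2)$ with adaptive queries and $\widetilde\Theta(d^3)$ with parallel queries. The estimator purifies its samples with a highest-weight vector and learns a dual certificate on a small part of the environment.
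\end{abstract}

\tableofcontents

\section{Introduction}

Must a quantum device be learned before its worst-case error can be measured? For states, estimating a distance costs almost as much as learning. Lee and Jo~\cite{LeeJo} showed that fidelity to a known state has copy complexity nearly quadratic in the smaller rank, which is the cost of tomography on the relevant subspace. We determine the corresponding law for channels. Here the input has to be optimized as well, and we find that this optimization has only an \emph{additive} cost. As a result, estimation is polynomially cheaper than tomography.

Let $J_\cE$ be the unnormalized Choi matrix of a channel $\cE$ with input space $\C^d$. For a state $\omega$ on the reference system, put
\[
\cE[\omega]=(I\otimes\sqrt\omega)J_\cE(I\otimes\sqrt\omega).
\]
This is the output of $\cE\otimes\mathrm{id}$ on a pure input with reference marginal $\omega$. With $\Fid(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1$, the diamond distance and the worst-case fidelity are
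\[
\Dd(\cE_0,\cE_1)=\max_\omega\tfrac12\norm{\cE_0[\omega]-\cE_1[\omega]}_1,
\qquad
\Fmin(\cE_0,\cE_1)=\min_\omega\Fid(\cE_0[\omega],\cE_1[\omega]).
\]
An algorithm may interleave channel queries with arbitrary quantum operations. It has no access to an inverse or to the environment. For either quantity, let $\mathsf Q(d,q,\eps)$ be the least number of queries that gives additive error $\eps$ with probability $2/3$, for all pairs of channels on $\C^d$ whose smaller Kraus rank is at most $q$. Define $\mathsf Q_\parallel(d,q,\eps)$ in the same way when all queries are made at once.

\subsection{An estimator under one rank bound}

Learning a channel of Kraus rank $k$ on $\C^d$ to constant diamond distance takes $\Theta(d^2k)$ queries~\cite{MB,CGOYZ}. This gives $\mathsf Q=O(d^4)$ at constant accuracy, and $O(d^2q)$ if both ranks are at most $q$. We know of no better earlier bound, even for a known unitary target and unrestricted noise.

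\begin{theorem}[Estimation under one rank bound]\label{thm:upper}
Let $\cE_0,\cE_1$ be unknown channels from $\C^d$ to a common space of any finite dimension, and suppose one of them has Kraus rank at most a supplied bound $q$. For $0<\eps\le1/2$, each of $\Dd$ and $\Fmin$ can be estimated within $\eps$, with probability at least $3/4$, using
\[
O\bigl((d^2\eps^{-5}+q^2\eps^{-16})\log(2d)\bigr)
\]
queries. The algorithm also outputs a description of an input that is within $\eps$ of optimal. Its queries form $O(\eps^{-4}\log(2d))$ parallel rounds, and only classical information passes between rounds.
\end{theorem}

The two terms count the parameters on the two sides of a minimax problem. An input has $d^2$ parameters. A dual certificate, which bounds the distance on all inputs at once, is an observable on the environment and effectively has $q^2$ parameters. The algorithm alternates between these two objects and never describes either channel.

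\begin{theorem}[Dependence on the dimension and the smaller rank]\label{thm:main}
There are universal constants $c,C,\eps_0,d_0>0$ such that, for $d\ge d_0$, $1\le q\le d^2$ and $0<\eps\le\eps_0$, both quantities satisfy
\[
\frac{c\,\bigl(d^{\,2-C\eps^{1/10}}+q^2\bigr)}{\log^{20}d}
\le\mathsf Q(d,q,\eps)\le
\frac{C(d^2+q^2)\log d}{\eps^{16}}.
\]
The lower bound holds even when the channel of rank at most $q$ is known.
\end{theorem}

Thus $\mathsf Q=\widetilde\Theta(d^2+q^2)$ for every $q$ when $\eps=\log^{-A}d$ with fixed $A\ge10$. For $q\ge d$, the same holds at every fixed $\eps\le\eps_0$. The tilde hides powers of $\log d$. We do not determine the dependence on $\eps$.

\subsection{Unitary targets and parallel queries}

Fault-tolerance thresholds are stated in terms of the diamond distance to a unitary gate, which average gate fidelity controls only loosely~\cite{KLDF}. This case has a simpler estimator with a better rate.

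\begin{theorem}[Worst-case gate error]\label{thm:gate}
Let $\cE$ be any channel on $\C^d$ and $0<\eps\le1/2$. One measurement on $O(d^2/\eps^2)$ copies of its Choi state estimates $\Dd(\cE,\mathcal U)$ and $\Fmin(\cE,\mathcal U)^2$ within $\eps$, simultaneously for all unitary channels $\mathcal U$, with probability at least $2/3$.
\end{theorem}

The first term of the lower bound in Theorem~\ref{thm:main} is proved for the identity target, so the exponent of $d$ here is optimal. At larger ranks, no parallel strategy matches Theorem~\ref{thm:upper}.

\begin{theorem}[Adaptivity gap]\label{thm:parallel}
There is a universal $q_0$ such that, for $d\ge d_0$, $q_0\le q\le d^2$ and $0<\eps\le\eps_0$, both quantities satisfy
\[
\frac{c\,dq\min\{d,q\}}{\log^{20}d}\le\mathsf Q_\parallel(d,q,\eps)
\le\frac{Cd(d^2+q^2)\log d}{\eps^{16}}.
\]
In particular, at fixed accuracy, $\mathsf Q(d,d,\eps)=\widetilde\Theta(d^2)$ and $\mathsf Q_\parallel(d,d,\eps)=\widetilde\Theta(d^3)$.
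\end{theorem}

\subsection{Methods and related work}

\paragraph{Upper bounds.}
Lee and Jo combine the random purification of Tang--Wright--Zhandry~\cite{TWZ} with a covariant measurement. They reach the smaller rank by projecting onto the support of the known state. For channels, that support changes with the input, and in our setting it is also unknown. We replace the random environment state by a highest-weight vector, which sorts the large eigenvalues into the first environment coordinates. The output is no longer a mixture of independent copies, so we analyze it with a de Finetti argument in the style of~\cite{CKMR}.

Our certificates are a variant of the semidefinite duals for the diamond norm~\cite{Watrous}. Matrix multiplicative weights~\cite{AK} was applied to the diamond distance of explicitly given channels by Wu~\cite{Wu}. The new step is to obtain its gradients from $d^2+q^2$ black-box queries. The matrix estimator in Lemma~\ref{lem:gauss} is a Gaussian form of the unbiased estimator of Pelecanos--Spilecki--Tang--Wright~\cite{PSTW}, who also introduced purification with an environment sized by the Schur label.

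\paragraph{Lower bounds.}
Nearly quadratic lower bounds for states are proved in~\cite{LeeJo,WangFramework,FOW}. Applied to channels with constant output, they use at most $d$ output dimensions, and they give no growth in $d$ for a unitary target. We bound the high derivatives of an adaptive algorithm with the martingale inequality of Ricard--Xu~\cite{RX} and a standard decoupling by random coloring. We then move between two Wishart models without changing their low moments. Correcting moments with groups of Chebyshev control points is an idea of~\cite{LeeJo}. Yang uses a moment-preserving path for sketching lower bounds~\cite{Yang}.

\paragraph{Other estimation and testing problems.}
For $d=1$ our problem concerns two states, and better accuracy dependence is known~\cite{UNWT,LoweTan,CGW}. Certification asks only whether a channel equals its target or is far from it~\cite{FFGO,Rosenthal}. For a unitary target it takes $\Theta(d/\eps)$ queries~\cite{CWZ}, so our results place error estimation strictly between certification and tomography. Bao and Wang estimate the diamond distance with $O(\sqrt d/\eps)$ queries when both channels are unitary and their inverses are available~\cite{BaoWang}.

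\paragraph{Organization.}
Section~\ref{sec:upper} proves Theorems~\ref{thm:upper} and~\ref{thm:gate}. Section~\ref{sec:lower} derives Theorems~\ref{thm:main} and~\ref{thm:parallel} from one pair of priors, which Section~\ref{sec:construction} constructs.

\section{Preliminaries}

Logarithms are natural, and $c,C$ denote positive universal constants. We write $\norm\cdot$ for the operator norm and $\norm\cdot_p$ for Schatten norms. With $\vc(X)=\sum X_{ij}\ket i\ket j$, a channel with Kraus operators $K_j$ has $J=\sum_j\vc(K_j)\vc(K_j)^*$. This matrix acts on $\mathsf B\otimes\mathsf R$, the output and the reference, and $\tr_{\mathsf B}J=I$.

We extend $\Fid$ to positive operators of any trace, so $\Fid(AA^*,BB^*)=\norm{A^*B}_1$. It is subadditive in each argument. The Powers--St\o rmer inequality gives $|\Fid(\rho,\sigma)-\Fid(\rho',\sigma)|\le\norm{\rho-\rho'}_1^{1/2}$ when $\tr\sigma\le1$. For a projector $P$ and $\rho\succeq0$ with $\tr\rho\le1$, the gentle measurement lemma gives
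\begin{equation}\label{eq:gentle}
\norm{\rho-P\rho P}_1\le2\sqrt{\tr[(I-P)\rho]}.
\end{equation}

\subsection{The ordered purification}

Schur--Weyl duality gives
\begin{equation}\label{eq:schur}
(\C^D)^{\otimes n}\cong\bigoplus_{\nu\vdash n}\mathcal Q^D_\nu\otimes\mathcal P_\nu,
\qquad
\Sym^n(\C^D\otimes\C^L)\cong\bigoplus_{\nu\vdash n}\mathcal Q_\nu^D\otimes\mathcal Q_\nu^L.
\end{equation}
Here $\mathcal Q_\nu^D$ is the irreducible representation of $U(D)$, which is zero if the number of rows $\ell(\nu)$ exceeds $D$. In the second formula, the two copies of $\mathcal P_\nu$ are in their invariant maximally entangled state. When $\nu$ is measured on $\tau^{\otimes n}$, the variable $\ell(\nu)$ is distributed as the length of the longest strictly decreasing subsequence of a word with independent identically distributed letters~\cite{OW}. A union bound gives
\begin{equation}\label{eq:rows}
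\Prb[\ell(\nu)\ge l]\le\binom nl\frac1{l!}\le\Bigl(\frac{e^2n}{l^2}\Bigr)^l,
\qquad\text{so}\qquad\E\,\ell(\nu)\le C\sqrt n.
\end{equation}

The \emph{ordered purification} with environment $\C^L$ measures $\nu$ and fails if $\ell(\nu)>L$. Otherwise it discards $\mathcal P_\nu$, adjoins the highest-weight vector of $\mathcal Q_\nu^L$, and places the result in $\Sym^n(\C^D\otimes\C^L)$. If $L\ge D$, it never fails. On input $\tau^{\otimes n}$, the discarded register is maximally mixed. The systems therefore have the same marginal as just after $\nu$ was measured, and for $L\ge D$ this marginal averages to $\tau^{\otimes n}$.

\subsection{Covariant measurements}

The covariant measurement on $\Sym^k(\C^\kappa)$ is $\binom{k+\kappa-1}k\proj u^{\otimes k}du$, with $du$ the uniform measure on unit vectors. We need two facts about it that hold without independence.

\begin{lemma}[Prediction from exchangeable systems]\label{lem:exch}
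\begin{enumerate}
\item[(a)] Apply the covariant measurement to $k$ factors of a state on $\Sym^{k+1}(\C^\kappa)$. The last factor fails the test $\proj u$ with probability at most $\kappa/(k+1)$.
\item[(b)] There is a measurement on $(\C^D)^{\otimes m}$ that outputs a state $\widehat\Gamma$ with the following property. For every permutation-invariant state of $m+1$ systems, the state $\Gamma'$ of the last system given $\widehat\Gamma$ satisfies $\E\norm{\widehat\Gamma-\Gamma'}_1\le2D/\sqrt m$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the test is passed with probability $\binom{k+\kappa-1}k/\binom{k+\kappa}{k+1}=(k+1)/(k+\kappa)$.

For (b), a permutation-invariant state $\Xi$ has the purification $\vc(\sqrt\Xi)\in\Sym^{m+1}(\C^D\otimes\C^D)$. Measure $m$ pairs covariantly, and let $\widehat\Gamma$ be the first marginal of $u$. Part (a), the Fuchs--van de Graaf inequality and convexity give the bound. The effects describing $\widehat\Gamma$ commute with every $(I\otimes U)^{\otimes m}$, so in \eqref{eq:schur} they have the form $\bigoplus M_\nu\otimes I$. The effects $\bigoplus M_\nu\otimes I_{\mathcal P_\nu}$ implement the same measurement without the purifying systems.
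\end{proof}

\begin{lemma}[Gaussian measurement]\label{lem:gauss}
For each $L\ge1$ there is a measurement on $(\C^D)^{\otimes k}$ that fails when $\ell(\nu)>L$ and otherwise outputs $Y\in\C^{D\times L}$. For every input state $\Xi$ and Hermitian $O\prec I$,
\begin{equation}\label{eq:mgf}
\E\bigl[e^{\tr(OYY^*)};\,\text{success}\bigr]\le\det(I-O)^{-L}\,\tr\bigl[\Xi\,((I-O)^{-1})^{\otimes k}\bigr].
\end{equation}
If $L\ge D$, equality holds, and $\E YY^*-LI$ is the sum of the $k$ one-system marginals of $\Xi$.
\end{lemma}

\begin{proof}
Apply the ordered purification. Then measure with $\frac1{k!}(\vc(Y)\vc(Y)^*)^{\otimes k}\gamma(dY)$, where $\gamma$ is the standard complex Gaussian measure. These effects integrate to the symmetric projector. The substitution $Y=(I-O)^{-1/2}Y'$ shows that their integral against $e^{\tr(OYY^*)}$ is $\det(I-O)^{-L}((I-O)^{-1}\otimes I)^{\otimes k}$ on the symmetric subspace. On each successful block, purification preserves the expectation of a tensor power. The failed blocks contribute nonnegatively to the right side of \eqref{eq:mgf}. For the last claim, differentiate at $O=0$.
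\end{proof}

\section{Upper bounds from an ordered purification}\label{sec:upper}

\subsection{Certificates on the environment}

Let $\mathsf C$ be a qubit, $\mathsf D=\mathsf{BR}$ and $\mathsf S=\mathsf{CD}$. For $\tau\succeq0$ on $\mathsf S$, let $\tau_0,\tau_1$ be its diagonal blocks with respect to $\mathsf C$. We treat two cases together, with $Z=\operatorname{diag}(1,-1)$:
\begin{align*}
\text{trace case:}\quad&f(\tau)=\norm{\tau_0-\tau_1}_1,&\mathcal G&=\{Z,-Z\};\\
\text{fidelity case:}\quad&f(\tau)=\tr\tau-2\Fid(\tau_0,\tau_1),&\mathcal G&=\{\operatorname{diag}(1-t,1-1/t):t>0\}.
\end{align*}
The theorems of Helstrom and Fuchs--Caves (see~\cite{Watrous}) give
\begin{equation}\label{eq:measured}
f(\tau)=\sup\sum_y\tr[(G_y\otimes M_y)\tau],
\end{equation}
where $\{M_y\}$ ranges over measurements on $\mathsf D$ and $G_y\in\mathcal G$. In particular, $f$ is convex and homogeneous. One query prepares
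\[
\tau_\omega=\tfrac12\proj0\otimes\cE_0[\omega]+\tfrac12\proj1\otimes\cE_1[\omega],
\]
and $f^*=\max_\omega f(\tau_\omega)$ equals $\Dd$ in the trace case and $1-\Fmin$ in the fidelity case.

A \emph{certificate} is an operator $O$ on $\mathsf C\otimes\mathsf E$ with $O\succeq G\otimes I$ for all $G\in\mathcal G$. Certificates are positive. The identity is a certificate, and so is a direct sum of certificates over orthogonal subspaces of $\mathsf E$.

\begin{lemma}[Bounded certificates]\label{lem:cert}
For every $\psi\succeq0$ on $\mathsf{SE}$ and every certificate $O$, we have $f(\psi_{\mathsf S})\le\tr(O\psi)$. If $\psi$ is a pure state and $0<\eps\le1/2$, some certificate satisfies $\norm O\le1/\eps$ and $\tr(O\psi)\le f(\psi_{\mathsf S})+3\eps$.
\end{lemma}

\begin{proof}
For the first claim, replace each $G_y$ in \eqref{eq:measured} by $O$.

In the fidelity case, write the pure state as $\ket0\ket{\psi_0}+\ket1\ket{\psi_1}$. Uhlmann's theorem gives a unitary $W$ on $\mathsf E$ for which $\bra{\psi_0}W\ket{\psi_1}$ is the fidelity of the two blocks. Take $O=\left(\begin{smallmatrix}I&-W\\-W^*&I\end{smallmatrix}\right)$. It is a certificate of norm $2$ with expectation $f(\psi_{\mathsf S})$.

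In the trace case, write the state as $\vc(A)$ with rows indexed by $\mathsf{CE}$. Then $\Gamma=\psi_{\mathsf{CE}}=AA^*$ and $f(\psi_{\mathsf S})=\norm{A^*ZA}_1$. For $t>0$, put
\[
\Gamma_t=\Gamma+\eps^2Z\Gamma Z+tI,\qquad
O=\Gamma_t^{-1/2}\bigl|\Gamma_t^{1/2}Z\Gamma_t^{1/2}\bigr|\Gamma_t^{-1/2}.
\]
Then $O\succeq\pm Z$. Since $Z\Gamma_tZ\preceq\eps^{-2}\Gamma_t$, operator monotonicity of the square root gives $O\preceq I/\eps$. Also $\tr(O\Gamma)\le\tr(O\Gamma_t)=\norm{\Gamma_t^{1/2}Z\Gamma_t^{1/2}}_1$. As $t\to0$, this tends to $\norm{A'^*ZA'}_1$ with $A'=(A,\eps ZA)$. Summing over the four blocks bounds the limit by $f(\psi_{\mathsf S})+2\eps+\eps^2$. Take $t$ small.
\end{proof}

Put $g(\tau)=\tr\tau-f(\tau)\in[0,\tr\tau]$. For operators of trace at most one, both cases satisfy
\begin{equation}\label{eq:holder}
|g(\tau)-g(\tau')|\le C\norm{\tau-\tau'}_1^{1/2}.
\end{equation}
The rank bound enters only through the next lemma.

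\begin{lemma}[Discarding small eigenvalues]\label{lem:trunc}
Let $\tau$ be a block-diagonal state with one block of rank at most $q$, and let $P$ be its spectral projector for $[s,\infty)$. Then $g(\tau)\le g(P\tau P)+4\sqrt{qs}$.
\end{lemma}

\begin{proof}
We may assume that $qs\le1$ and that $\tau_0$ has rank at most $q$. Split $\tau_i=h_i+l_i$ at the threshold $s$. Then $\tr l_0\le qs$ and $\norm{l_1}\le s$. In the trace case, $g(\tau)=2\min_{0\preceq M\preceq I}\tr[(I-M)\tau_0+M\tau_1]$. For the pair $h_0,h_1$, the minimum is attained at a projector of rank at most $q$. Using this projector for $\tau$ adds at most $4qs$. In the fidelity case,
\[
\Fid(\tau_0,\tau_1)\le\Fid(h_0,h_1)+\Fid(l_0,\tau_1)+\Fid(h_0,l_1)\le\Fid(h_0,h_1)+2\sqrt{qs}.\qedhere
\]
\end{proof}

\subsection{Learning a certificate}

The ordered purification matches each eigenvalue of $\tau$ with rows of about the corresponding length.

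\begin{lemma}[Alignment]\label{lem:align}
Apply the ordered purification with $L\ge\dim\mathsf S$ to $\tau^{\otimes n}$. On the last pair, measure the eigenvalue $t$ of $\tau$ on the system and the basis index $k$ of the environment. Then $\E|\nu_k-(n-1)t|\le C\sqrt n$.
\end{lemma}

\begin{proof}
Also measure the Schur label of the first $n-1$ systems. It has the form $\nu-e_i$, and by \eqref{eq:schur} it equals the label of their environments. This measurement commutes with the other two. On the block $\nu$, the Jucys--Murphy element $X=\sum_{j<n}\SW_{jn}$ acts as $\nu_i-i$. Let $\tau^{(n)}$ denote $\tau$ acting on the last system. Then
\begin{equation}\label{eq:jm}
\E\bigl(\nu_i-i-(n-1)t\bigr)^2=\tr\Bigl[\tau^{\otimes n}\Bigl(\sum_{j<n}(\SW_{jn}-\tau^{(n)})\Bigr)^2\Bigr]=(n-1)(1-\tr\tau^3),
\end{equation}
because the cross terms vanish on tracing out one system.

The environments have weight $\nu$, so $k$ has conditional law $\nu_k/n$. The first $n-1$ environments are left with weight $\nu-e_k$. This weight is dominated by $\nu-e_i$, which forces $k\le i$. Hence $\nu_k\ge\nu_i-i$. The sum of all transpositions acts on the block as $\frac12\sum_j\nu_j(\nu_j-2j+1)$, and by symmetry $X$ contributes a fraction $2/n$ of its expectation. Therefore
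\[
\E\bigl[\,|\nu_k-(\nu_i-i)|\;\big|\;\nu\bigr]=\frac1n\sum_j\nu_j^2-\frac1n\sum_j\nu_j(\nu_j-2j+1)\le2\ell(\nu).
\]
Combine this with \eqref{eq:rows} and \eqref{eq:jm}.
\end{proof}

\begin{proposition}[Learned certificate]\label{prop:learn}
Let $0<\eps\le1/2$ and $m\ge q^2\eps^{-12}$. There is a procedure that takes $3m$ copies of any unknown $\tau$ as in Lemma~\ref{lem:trunc}, and outputs $m$ pairs $\mathsf S_j\mathsf E_j$ and a classical description of a certificate $\widehat O$ with $\norm{\widehat O}\le1/\eps$. The joint marginal of the $m$ systems is $\tau^{\otimes m}$. Given $\widehat O$, all pairs have the same marginal $\psi$, and
\[
\E\tr(\widehat O\psi)\le f(\tau)+C\eps.
\]
\end{proposition}

\begin{proof}
Put $n=3m$, $\delta=\eps^2/q$ and $r=\lfloor2/\delta\rfloor$, so that $1/(\delta\sqrt m)\le\eps^4$. The procedure has three steps.
\begin{enumerate}
\item Apply the ordered purification with $L\ge\max\{\dim\mathsf S,r\}$.
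\item Compress each environment: keep its first $r$ coordinates coherently and send the others to one new basis state.
\item Apply Lemma~\ref{lem:exch}(b) to the registers $\mathsf C_j\mathsf E_j$ with $j\le m$. Let $\widehat O$ minimize $\tr(O\widehat\Gamma)$ over certificates of norm at most $1/\eps$, and output the last $m$ pairs.
\end{enumerate}
Only the final inequality needs proof. The middle $m$ pairs are discarded, so the analysis may measure them, before compression, in a way that depends on $\tau$.

\paragraph{A threshold.}
For $s\in[\delta,2\delta]$, let $P_S$ be the spectral projector of $\tau$ for $[s,\infty)$. Let $P_E$ project onto the coordinates $k$ with $\nu_k\ge(n-1)s$. These are among the first $r$ coordinates. By Lemma~\ref{lem:align} and averaging over $s$, we can fix $s$ so that the tests $P_S$ and $P_E$ disagree on the last pair with probability at most $C/(\delta\sqrt n)\le C\eps^4$. The projector $\Pi=P_S\otimes P_E$ has rank $\kappa\le2/\delta^2$.

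\paragraph{A pure state.}
Test $\Pi$ on each middle pair, keep those that pass, and forget their positions. Measure them covariantly in the range of $\Pi$, obtaining $u$. If $\Pi=0$, put $u=0$. Let $\psi_w$ be the uncompressed state of the last pair given $w=(\nu,u)$, and put $p_w=\bra u\psi_w\ket u$.

Suppose the last pair is tested too, and that $k+1$ of these $m+1$ pairs pass. The last pair is among them with probability $(k+1)/(m+1)$, and the pairs that pass lie in the symmetric subspace. Lemma~\ref{lem:exch}(a) thus gives $\E\tr[(\Pi-\proj u)\psi_w]\le2/(\delta^2m)$. Together with the choice of $s$ and \eqref{eq:gentle}, this yields
\begin{equation}\label{eq:pure}
\E\bigl\lVert P_S\psi_wP_S-p_w\proj u\bigr\rVert_1+\E\bigl\lVert P_E\psi_wP_E-p_w\proj u\bigr\rVert_1\le C\eps^2.
\end{equation}

\paragraph{Its system marginal.}
There are at most $e^{3\sqrt n}$ partitions of $n$. Given $\nu$, the outcome $u$ is obtained from a register of dimension
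\[
\sum_{k\le m}\dim\Sym^k(\C^\kappa)=\binom{m+\kappa}\kappa=\sum_j\binom mj\binom\kappa j\le e^{2\sqrt{m\kappa}}.
\]
So the mutual information between $w$ and the last $m$ systems is at most $C\sqrt m/\delta$. These systems have a product marginal. Superadditivity and symmetry give $I(w:\mathsf S_n)\le C\eps^4$, and Pinsker's inequality gives $\E\norm{(\psi_w)_{\mathsf S}-\tau}_1\le C\eps^2$. Let $u_{\mathsf S}$ be the system marginal of $u$. By \eqref{eq:pure}, $\E\norm{p_wu_{\mathsf S}-P_S\tau P_S}_1\le C\eps^2$. Now \eqref{eq:holder} and Lemma~\ref{lem:trunc} give
\begin{equation}\label{eq:overlap}
\E\,g(p_wu_{\mathsf S})\ge g(\tau)-C\eps.
\end{equation}

\paragraph{Comparison.}
Take the certificate of Lemma~\ref{lem:cert} for $u$ on the range of $P_E$, and extend it by the identity to a certificate $O_w$. If $u=0$, take $O_w=I$. Compression does not change its expectation. By \eqref{eq:pure} and \eqref{eq:overlap},
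\[
\E\tr(O_w\psi_w)\le\E\bigl[p_wf(u_{\mathsf S})+1-p_w\bigr]+C\eps
=1-\E\,g(p_wu_{\mathsf S})+C\eps\le f(\tau)+C\eps.
\]
Given $w$, the first $m$ pairs and the last pair are permutation invariant. Let $\Gamma'$ be the compressed state of $\mathsf C_n\mathsf E_n$ given $(w,\widehat\Gamma)$. Lemma~\ref{lem:exch}(b) gives $\E\norm{\widehat\Gamma-\Gamma'}_1\le4(r+1)/\sqrt m\le C\eps^4$. Since $\widehat O$ is a minimizer,
\[
\tr(\widehat O\Gamma')\le\tr(O_w\Gamma')+2\norm{\widehat\Gamma-\Gamma'}_1/\eps.
\]
Taking expectations finishes the proof.
\end{proof}

\subsection{From a certificate to a gradient}

The certificate was learned at one input, but it gives an upper bound at every input. This bound can be read from the reference systems.

\begin{proposition}[Stochastic gradient]\label{prop:gradient}
Given a state $\omega\succeq\eps I/d$, one round of $O(d^2/\eps+q^2\eps^{-12})$ queries produces a Hermitian matrix $\widehat H$ with $\E\norm{\widehat H}^2\le C/\eps^2$. Its mean $H$ is positive semidefinite and satisfies
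\begin{equation}\label{eq:gradient}
\tr(\omega H)\le f(\tau_\omega)+C\eps,\qquad
\tr(\omega'H)\ge f(\tau_{\omega'})\quad\text{for every state }\omega'.
\end{equation}
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:learn} to $\tau_\omega$ with $m=\lceil d^2/\eps+q^2\eps^{-12}\rceil$, and define
\[
H=\omega^{-1/2}\,\E\bigl[\tr_{\mathsf{CBE}}(\widehat O\psi)\bigr]\,\omega^{-1/2}\succeq0.
\]
The first inequality is the conclusion of that proposition. For the second, let $A=\omega'^{1/2}\omega^{-1/2}$ act on $\mathsf R$. Lemma~\ref{lem:cert} and convexity give
\[
\tr(\omega'H)=\E\tr(\widehat OA\psi A^*)\ge\E f(A\psi_{\mathsf S}A^*)\ge f(A\tau_\omega A^*)=f(\tau_{\omega'}).
\]

On each of the $m$ pairs, apply the filter $\sqrt{\eps/d}\,\omega^{-1/2}$ to $\mathsf R_j$ and the test $\eps\widehat O$ to $\mathsf C_j\mathsf E_j$. Keep $\mathsf R_j$ when both succeed. Its subnormalized state is then $\eps^2H/d$. Apply Lemma~\ref{lem:gauss} with $L=d$ to the kept registers, and set
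\[
\widehat H=\frac d{\eps^2m}(YY^*-dI).
\]
That lemma allows correlated inputs, so $\E\widehat H=H$.

For a unit vector $x$, the choice $O=\proj x/2$ in \eqref{eq:mgf} gives $\E e^{\norm{x^*Y}^2/2}=2^d\,\E2^{N_x}$. Here $N_x$ is the number of kept registers that would pass the test $\proj x$. Ignoring the tests $\eps\widehat O$ can only increase this number. The references have joint marginal $\omega^{\otimes m}$, so the larger count is $\operatorname{Bin}(m,\eps/d)$. A $1/2$-net with $25^d$ points now gives $\E e^{\norm Y^2/8}\le50^de^{\eps m/d}$. Since $d\le\eps m/d$, we get $\E\norm Y^4\le C(\eps m/d)^2$, which bounds $\E\norm{\widehat H}^2$.
\end{proof}

\subsection{Optimizing the input}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $T=\lceil\eps^{-4}\log(2d)\rceil$. In round $t\le T$, form the states
\[
\sigma_t\propto\exp\Bigl(\eps^3\sum_{s<t}\widehat H_s\Bigr),\qquad\omega_t=(1-\eps)\sigma_t+\eps I/d.
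\]
Obtain $\widehat H_t$ from Proposition~\ref{prop:gradient} at $\omega_t$, and let $H_t$ be its mean given the past. Output $\widehat f=T^{-1}\sum_t\tr(\omega_t\widehat H_t)$ and a uniformly chosen $\omega_t$.

The second derivative of $s\mapsto\log\tr e^{A+sH}$ is at most $\norm H^2$. Telescoping gives the usual regret bound for an optimal input $\omega^*$:
\[
\sum_t\tr[(\omega^*-\sigma_t)\widehat H_t]\le\frac{\log d}{\eps^3}+\frac{\eps^3}2\sum_t\norm{\widehat H_t}^2.
\]
The right side has expectation at most $C\eps T$. Put $\bar f=T^{-1}\sum_t\tr(\omega_tH_t)$. From $H_t\succeq0$ and \eqref{eq:gradient},
\[
\E\bar f\ge f^*-C\eps,\qquad\text{while always}\qquad
\bar f\le\frac1T\sum_tf(\tau_{\omega_t})+C\eps\le f^*+C\eps.
\]
Hence $\E|\bar f-f^*|\le C\eps$, and the chosen input is within $C\eps$ of optimal in expectation. Orthogonality of martingale differences gives $\E|\widehat f-\bar f|^2\le C/(\eps^2T)\le C\eps^2$. Divide $\eps$ by a constant and apply Markov's inequality.
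\end{proof}

\subsection{Unitary targets}

Put $\varphi_\cE(X)=\vc(X)^*J_\cE\vc(X)=\sum_j|\tr(K_j^*X)|^2$. The matrices $A\sqrt\omega^{\,\mathsf T}$ with $\norm A_2\le1$ and $\omega$ a state fill the trace-norm unit ball. For such $X$, we have $\varphi_\cE(X)=\vc(A)^*\cE[\omega]\vc(A)$. Thus $\varphi_\cE(X)\le\norm X_1^2$. If $\mathcal U$ is conjugation by $U$, then $\mathcal U[\omega]$ is pure, so $\mathcal U[\omega]-\cE[\omega]$ has at most one positive eigenvalue. It follows that
\begin{equation}\label{eq:unitary}
\Dd(\cE,\mathcal U)=\max_{\norm X_1\le1}\bigl(|\tr(U^*X)|^2-\varphi_\cE(X)\bigr),\qquad
\Fmin(\cE,\mathcal U)^2=\min_\omega\varphi_\cE(U\omega).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
By \eqref{eq:unitary}, it is enough to estimate $\varphi_\cE$ uniformly on the trace-norm unit ball. Apply Lemma~\ref{lem:gauss} to $n\ge d^2$ copies of $J_\cE/d$, with $L=\lceil4\sqrt n\rceil\le5n/d$. By \eqref{eq:rows}, the failure probability is at most $(e^2/16)^L$. Put $\widehat J=(d/n)(YY^*-LI)$.

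Fix $X$ with $\norm X_1\le2$, and let $O=\vc(X)\vc(X)^*$. Then $\tr O\le4$ and $\tr(OJ_\cE)\le4$. For $|t|\le1/8$, expanding \eqref{eq:mgf} to second order gives
\[
\E\bigl[e^{t(n/d)\tr O(\widehat J-J_\cE)};\,\text{success}\bigr]\le e^{Ct^2(L+n/d)}\le e^{Ct^2n/d}.
\]
Taking $t=\pm c\eps$ shows that $|\tr O(\widehat J-J_\cE)|>\eps/2$ has probability at most $2e^{-c\eps^2n/d}$.

Apply this to all $X=xy^*+i^kx'y'^*$ with $0\le k\le3$ and $x,y,x',y'$ in a $1/8$-net of the unit sphere. There are at most $e^{Cd}$ such matrices, so $n=Cd^2/\eps^2$ suffices for a union bound. Polarization bounds $|\vc(xy^*)^*(\widehat J-J_\cE)\vc(x'y'^*)|$ by $\eps/2$ on the net, and hence by $\eps$ for all unit vectors. The trace-norm unit ball is the convex hull of the matrices $xy^*$.
\end{proof}

\section{Lower bounds and consequences}\label{sec:lower}

Fix $\eta=10^{-4}$. All our lower bounds come from the following priors.

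\begin{proposition}[Hard channels]\label{prop:hard}
There is a universal $K_0$ with the following property. Let $a,b,K$ be positive integers and $N=ab$, with $K_0\le K\le\log N$ and $b\ge K^5$. There are priors $\Lambda_0,\Lambda_1$ on channels $\mathcal N$ from $\C^a$ to $\C^b$, with Choi matrix $J$, such that:
\begin{enumerate}
\item[(i)] Under $\Lambda_0$, always $bJ\succeq(1-2\eta)I$.
\item[(ii)] Under $\Lambda_1$, there is a random subspace $V$ with $\dim V\le\eta N$ and $\tr(P_{V^\perp}\,bJ)\le5\eta N$. Moreover, fix a unit vector $\xi_0$ and a subspace $V_0\perp\xi_0$ of dimension at most $N/2$. The projection $\xi$ of $\xi_0$ onto $(V+V_0)^\perp$ satisfies
\[
\E\bigl[1-\norm\xi^2+\bra\xi bJ\ket\xi\bigr]\le16\eta.
\]
\item[(iii)] For every algorithm with at most $N^{2-10/K}K^{-20}$ queries, the acceptance probabilities under the two priors differ by at most $1/100$.
\end{enumerate}
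\end{proposition}

If the two priors give values more than $2\eps$ apart, thresholding an estimator yields acceptance probabilities that differ by at least $1/3$. We use this repeatedly to contradict (iii).

\subsection{Reduction on an input block}\label{sec:block}

Let $q_0\le q\le d^2$. Put $b=\min\{q,d\}$, $a=\lfloor q/b\rfloor$ and $K=\lfloor\log N\rfloor$. Then $q/2\le N\le q$ and $b\ge\sqrt N$. For large $q_0$, Proposition~\ref{prop:hard} applies, and its query bound is at least $cq^2/\log^{20}q$.

Divide the input basis into blocks of size $a$, the last of which may be incomplete. Write $\ket{i,x}$ for vector $x$ of block $i$. The known channel $\mathcal F$ has the $ab\le q$ Kraus operators
\[
F_{x,y}=b^{-1/2}\sum_i\ket{i+y\bmod d}\bra{i,x},\qquad 0\le y<b.
\]
On block $i$, it outputs the maximally mixed state on the span of the vectors $\ket{i+y}$. For a complete block with projector $P_i$, identify this span with $\C^b$ and set
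\[
\cE(\rho)=\mathcal N(P_i\rho P_i)+\mathcal F(P_i^\perp\rho P_i^\perp).
\]
A query to $\cE$ uses at most one query to $\mathcal N$.

The map $\rho\mapsto P_i\rho P_i+P_i^\perp\rho P_i^\perp$ is the average of the identity and a unitary channel. Under $\Lambda_0$, the map $\cE-\frac{1-2\eta}2\mathcal F$ is therefore completely positive, so $\Dd\le0.6$ and $\Fmin\ge0.6$. Under $\Lambda_1$, a maximally entangled input on block $i$ gives the outputs $bJ/N$ and $I/N$. Testing $P_V$ shows that $\Dd\ge1-6\eta$ and $\Fmin\le4\sqrt\eta$. For $\eps\le1/10$, we conclude that
\begin{equation}\label{eq:ranklower}
\mathsf Q(d,q,\eps)\ge cq^2/\log^{20}q.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:parallel}]
A parallel strategy prepares one joint state for its $n$ inputs. Let $n_i$ be the number of inputs that pass the test $P_i$. There are at least $d/(2a)$ complete blocks, so one of them has $\E n_i\le2an/d$. Place $\mathcal N$ in that block. Simulate the strategy by performing these tests, and abort if $n_i>20an/d$. The abort has probability at most $1/10$, so the simulation still has advantage above $1/100$. Hence $20an/d\ge cq^2/\log^{20}q$. Since $a\le q/b$, this is the lower bound.

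For the upper bound, the filter $\sqrt\omega$ turns a copy of $\tau_{I/d}$ into $\tau_\omega$ with probability $1/d$. The algorithm of Theorem~\ref{thm:upper} can thus run on stored copies of $\tau_{I/d}$, with $O(d)$ times as many queries.
\end{proof}

\subsection{The identity target}

Choose $K=\lfloor\min\{\log d,(100\eps)^{-1/10}\}\rfloor$, $b=K^5$ and $a=d-1$. For large $d_0$ and small $\eps_0$, Proposition~\ref{prop:hard} applies and $a\ge2b$. Let $P_a,P_b$ project onto the first $a$ and the first $b$ coordinates of $\C^d$. Define the channel
\[
\cE(\rho)=\tfrac12\mathcal N(P_a\rho P_a)+\tfrac1{2b^2}P_b^\perp\rho P_b^\perp+\tr(R\rho)\proj d,
\qquad R=I-\tfrac12P_a-\tfrac1{2b^2}P_b^\perp\succeq0.
\]
It uses at most one query to $\mathcal N$. If $X'$ is the upper left $b\times a$ block of $X$, then
\begin{equation}\label{eq:form}
\varphi_\cE(X)=\tfrac12\varphi_{\mathcal N}(X')+\tfrac1{2b^2}|\tr(P_b^\perp X)|^2+\bra dXRX^*\ket d.
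\end{equation}

Under $\Lambda_0$, we have $\varphi_{\mathcal N}(X')\ge(1-2\eta)\norm{X'}_2^2/b\ge(1-2\eta)|\tr(P_bX)|^2/b^2$. Thus $\varphi_\cE(X)\ge|\tr X|^2/(5b^2)$. By \eqref{eq:unitary},
\[
\Dd(\cE,\mathrm{id})\le1-\frac1{5b^2},\qquad\Fmin(\cE,\mathrm{id})^2\ge\frac1{5b^2}.
\]

Under $\Lambda_1$, regard vectors as $b\times a$ matrices. Apply (ii) with $\xi_0=(I_b,0)/\sqrt b$, and with $V_0$ the traceless matrices supported on the first $b$ columns. Put $\alpha=\norm\xi_2^2=\langle\xi_0,\xi\rangle$. Except with probability $80\eta$, we have $1-\alpha+\bra\xi bJ\ket\xi\le1/5$. Since $\xi\perp V_0$, its first $b$ columns equal $\alpha I_b/\sqrt b$. Consider the state $\omega=\xi^*\xi/\alpha$ on $\C^a$. Its first $b$ rows equal $\xi/\sqrt b$, and $\tr(P_b\omega)=\alpha$. By \eqref{eq:form},
\[
\varphi_\cE(\omega)=\frac{\bra\xi bJ\ket\xi+(1-\alpha)^2}{2b^2}\le\frac1{10b^2}.
\]
Hence $\Dd(\cE,\mathrm{id})\ge1-1/(10b^2)$ and $\Fmin(\cE,\mathrm{id})^2\le1/(10b^2)$.

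Both gaps exceed $2\eps$, because $\eps\le1/(100b^2)$. As $N\ge d$, estimation needs more than
\begin{equation}\label{eq:dimlower}
d^{2-10/K}K^{-20}\ge c\,d^{\,2-C\eps^{1/10}}/\log^{20}d
\end{equation}
queries.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}. The identity has Kraus rank one, so \eqref{eq:dimlower} holds for every $q$. Combine it with \eqref{eq:ranklower}. For $q<q_0$, the term $q^2$ is absorbed by the constant.
\end{proof}

\section{Lower-bound construction via martingales}\label{sec:construction}

This section proves Proposition~\ref{prop:hard}. For a matrix $X$ on $\C^b\otimes\C^a$, put
\[
X^\circ=X-\tfrac1bI_b\otimes\tr_{\mathsf B}X,\qquad J(X)=\tfrac1b(I+X^\circ).
\]
Then $J(X)$ is the Choi matrix of a channel whenever it is positive semidefinite. Fix an algorithm with $n$ queries. Its acceptance probability extends to a polynomial $p(X)$ in the entries of $X$. Let $\partial$ be the matrix of differential operators $\partial_{uv}=\partial/\partial X_{vu}$, and let $\partial^k$ be its $k$th matrix power.

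\subsection{Derivatives of an adaptive algorithm}

We use two published inequalities. Let $\mathfrak E$ be a trace-preserving conditional expectation onto a unital $*$-subalgebra of a matrix algebra. Ricard and Xu~\cite{RX} proved that, for $s\ge2$,
\begin{equation}\label{eq:rx}
\norm x_s^2\le\norm{\mathfrak Ex}_s^2+(s-1)\norm{x-\mathfrak Ex}_s^2.
\end{equation}
Epstein~\cite{Epstein} proved that $\varrho\mapsto\tr(T\varrho^{2/s}T^*)^{s/2}$ is concave on positive matrices for $s\ge2$. Averaging over unitaries on a second tensor factor therefore gives
\begin{equation}\label{eq:epstein}
\norm{(T\otimes I)\varrho_{12}^{1/s}}_s\le\norm{T\varrho_1^{1/s}}_s.
\end{equation}

\begin{lemma}[Derivative bound]\label{lem:derivative}
If $bJ(X)\succeq\eta I$, then for every $k\ge1$,
\[
\norm{\partial^kp(X)}\le N^{5/2}\bigl(3k^{3/2}\sqrt n/\eta\bigr)^k.
\]
\end{lemma}

\begin{proof}
Write $J(X)=\eta I/b+(1-\eta)J'$, where $J'$ is a Choi matrix. Implement each query with a private record $(\C^b\otimes\C^a)\oplus\C$. With probability $\eta$, store the input, return half of a fresh maximally entangled pair, and store the other half. Otherwise apply $J'$ and store the blank state. Inserting $A^{\mathsf T}\oplus0$ on a record and tracing it out replaces that query by the map with Choi matrix $\eta A/b$. Let $\varrho$ be the final joint state and $M$ the accepting effect. Then
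\[
p(X+\theta)=\tr\Bigl[\varrho\,\Bigl(M\otimes\bigotimes_{i=1}^n\bigl(I+\eta^{-1}(\theta^\circ)^{\mathsf T}_i\bigr)\Bigr)\Bigr].
\]
Add an index space $\C^N$. Let $S_i=(\SW_b-I/b)\otimes\SW_a$ act on this space and record $i$, and let it vanish on the blank state. Its $(v,u)$ entry is $(\ket u\bra v)^\circ$, and $\norm{S_i}\le2$. Differentiating,
\[
(\partial^kp)_{vu}=\eta^{-k}\sum_{i_1,\dots,i_k\text{ distinct}}\tr[\varrho M(S_{i_1}\cdots S_{i_k})_{uv}].
\]
Give each query one of $k$ colors, independently and uniformly. Let $T_j$ be the sum of the $S_i$ of color $j$. Then
\begin{equation}\label{eq:color}
(\partial^kp)_{vu}=(k/\eta)^k\,\E\,\mathcal L(T_1,\dots,T_k),\qquad
\mathcal L(T_1,\dots,T_k)=\tr[\varrho M(T_1\cdots T_k)_{uv}].
\end{equation}
Fix a coloring. Let $\varrho_j$ be the marginal on the records of color $j$, tensored with the identity on the index space.

\paragraph{One color.}
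Add the records of color $j$ in time order. Let $T$ be the current partial sum and $\sigma$ the current marginal. After one more record, the marginal is
\[
\sigma'=\eta(\widetilde\sigma\otimes I_b/b)\oplus(1-\eta)\sigma,
\]
where $\widetilde\sigma$ extends $\sigma$ to the stored input. This holds for every adaptive algorithm, because the coin and the entangled pair are fresh. Let $\mathfrak E$ pinch the new record to its two summands and depolarize its factor $\C^b$. It fixes $T$ and $\sigma'$, and it sends the new $S_i$ to zero. Apply \eqref{eq:rx} and then \eqref{eq:epstein}, with $s=2k$:
\[
\norm{(T+S_i)\sigma'^{1/s}}_s^2\le\norm{T\sigma^{1/s}}_s^2+4sN^{2/s}.
\]
Summing over the records gives
\begin{equation}\label{eq:onecolor}
\norm{T_j\varrho_j^{1/(2k)}}_{2k}\le3\sqrt{kn}\,N^{1/(2k)}.
\end{equation}

\paragraph{Combining the colors.}
We claim that, for any state $\varrho$ and any operators $T_j$ on the index space and the records of color $j$,
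\begin{equation}\label{eq:multi}
|\mathcal L(T_1,\dots,T_k)|\le N\prod_j\norm{T_j\varrho_j^{1/(2k)}}_{2k}.
\end{equation}
Entries of different colors commute. So, for each $j$,
\[
(T_1\cdots T_k)_{uv}=\sum_{x,y}(T_1\cdots T_{j-1})_{ux}(T_{j+1}\cdots T_k)_{yv}(T_j)_{xy}.
\]
Cauchy--Schwarz then gives
\begin{equation}\label{eq:endpoint}
|\mathcal L(T_1,\dots,T_k)|\le N\norm{T_j\varrho_j^{1/2}}_2\prod_{i\ne j}\norm{T_i}.
\end{equation}
By continuity and scaling, assume that $\varrho$ is invertible and that $G_j=T_j\varrho_j^{1/(2k)}$ has $\norm{G_j}_{2k}=1$. Take polar decompositions $G_j=U_j|G_j|$, and put $T_j(z)=U_j|G_j|^{kz}\varrho_j^{-z/2}$. Consider the supremum of $|\mathcal L(T_1(z_1),\dots,T_k(z_k))|$ over the imaginary parts of the $z_j$. By the three-lines theorem, it is log-convex in the real parts. By \eqref{eq:endpoint}, it is at most $N$ at each vertex of the probability simplex. Evaluating at $(1/k,\dots,1/k)$ proves \eqref{eq:multi}.

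Equations \eqref{eq:color}--\eqref{eq:multi} bound each entry of $\partial^kp$ by $N^{3/2}(3k^{3/2}\sqrt n/\eta)^k$. Passing to the operator norm costs a factor $N$.
\end{proof}

\subsection{A path with constant moments}

We take $K_0$ large and use $N\ge e^K$ without further comment. Put
\[
B=K^8,\qquad m_0=\lfloor\eta N\rfloor,\qquad m=\Bigl\lfloor\frac{\eta N}{KB}\Bigr\rfloor,\qquad h=\frac{(1-4\eta)N}{m_0}\le\frac1\eta.
\]
For $x\in[0,h]$, consider weights $D_e(x)$ in $K+1$ groups. Group $0$ has $m_0$ weights equal to $x$. For $1\le j\le K$, group $j$ has $m_j=m$ weights equal to $y_j(x)$. A dot denotes differentiation in $x$.

\begin{lemma}[Moment-preserving path]\label{lem:path}
There are smooth functions $y_j:[0,h]\to[0,B]$ such that $\sum_e|\dot D_e|\le N$ and $\sum_e\dot D_eD_e^{k-1}=0$ for $2\le k\le K$.
\end{lemma}

\begin{proof}
Let $y_j(0)=\frac B2\bigl(1-\cos\frac{(2j-1)\pi}{2K}\bigr)$. These nodes are at least $B/(4K^2)$ from the ends of $[0,B]$. Let $Q$ have degree less than $K$, and let $\norm Q_\infty$ be its supremum norm on $[0,B]$. Discrete Chebyshev orthogonality gives $\norm Q_\infty\le2K\max_j|Q(y_j(0))|$. Markov's polynomial inequality gives $\norm{Q'}_\infty\le2K^2\norm Q_\infty/B$. As long as every node is within $B/(8K^3)$ of its initial position, it follows that
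\[
\norm Q_\infty\le4K\max_j|Q(y_j)|,\qquad B/(8K^2)\le y_j\le B.
\]
In this region the nodes are distinct, and their Lagrange basis polynomials satisfy $\norm{\ell_j}_\infty\le4K$. Solve the differential equations
\[
m\,y_j\dot y_j=-m_0\,x\,\ell_j(x).
\]
Since $m_0/m\le2KB$, we have $|\dot y_j|\le64hK^4$. Each node moves by at most $64h^2K^4<B/(8K^3)$, so the solution stays in the region on all of $[0,h]$. Lagrange interpolation gives $\sum_e\dot D_eD_eQ(D_e)=0$ for every $Q$ as above. Finally, $\sum_e|\dot D_e|\le\eta N+64NK^4/B\le N$.
\end{proof}

\subsection{Two Wishart priors}

Let $z_e\in\C^N$ be independent standard complex Gaussian vectors, and set
\[
W_j=\frac1N\sum_{e\in\text{group }j}z_ez_e^*,\qquad
X_x=\frac1N\sum_eD_e(x)z_ez_e^*=xW_0+\sum_{j\ge1}y_j(x)W_j.
\]
Reshape the vectors of group $j$ as $b\times a$ matrices and stack them into a $bm_j\times a$ matrix $Z_j$. Let $\Delta$ be the largest distance from $1$ of a singular value of any $Z_j/\sqrt{bm_j}$. Let $\chi$ equal $1$ for $\Delta\le\eta/6$, vanish for $\Delta\ge\eta/3$, and be linear in $\Delta$ in between. It is a $(6/\eta)$-Lipschitz function of the vectors, and it does not depend on $x$.

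For a unit vector $v$, the variable $\norm{Z_jv}^2$ is a sum of $bm_j$ independent exponentials. Also $bm_j/a\ge\eta b^2/(2K^9)\ge\eta K/2$. Bernstein's inequality and a net give
\begin{equation}\label{eq:cutoff}
\Prb[\Delta\ge\eta/6]\le2(K+1)e^{Ca-c\eta^2bm}\le e^{-\sqrt N}.
\end{equation}
On the support of $\chi$, the matrix $b^{-1}\tr_{\mathsf B}W_j$ lies between $(1-\eta)(m_j/N)I$ and $(1+\eta)(m_j/N)I$. Since $\sum_{j\ge1}y_jm_j\le\eta N$, we obtain there
\begin{equation}\label{eq:positive}
bJ(X_x)\succeq\bigl(1-(1+\eta)(xm_0/N+\eta)\bigr)I\succeq\eta I,\qquad0\le x\le h.
\end{equation}
Reweight the Gaussian law by $\chi/\E\chi\le2$. Let $\Lambda_0$ and $\Lambda_1$ be the resulting laws of $J(X_0)$ and $J(X_h)$.

\begin{proof}[Proof of Proposition~\ref{prop:hard}(i) and (ii)]
Part (i) is the first inequality in \eqref{eq:positive} at $x=0$. For (ii), let $V$ be the range of $W_0$, and write
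\[
bJ(X_h)=hW_0+\sum_{j\ge1}y_jW_j+I_b\otimes(I-b^{-1}\tr_{\mathsf B}X_h).
\]
All three terms are positive semidefinite, and their traces sum to $N$. Moreover, $b^{-1}\tr_{\mathsf B}(hW_0)\succeq(1-5\eta)I$. So the first term has trace at least $(1-5\eta)N$, which gives the trace bound, and the third term is at most $5\eta I$.

Under the Gaussian law, the projection of $V$ into $V_0^\perp$ is a uniformly random $m_0$-dimensional subspace. Hence $\E(1-\norm\xi^2)\le2\eta$. The vector $\xi$ is annihilated by $W_0$ and is independent of the other groups, so the second term contributes at most $\eta$ in expectation. The total is $2\eta+\eta+5\eta$, and reweighting at most doubles it.
\end{proof}

\subsection{Indistinguishability}

\begin{proof}[Proof of Proposition~\ref{prop:hard}(iii)]
Put $\Phi(x)=\E[\chi\,p(X_x)]$, with the expectation under the Gaussian law. Then
\[
\Phi'(x)=\frac1N\sum_e\dot D_e\,\E[\chi\,z_e^*(\partial p)z_e].
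\]
Gaussian integration by parts, $\E[\bar z_uF]=\E[\partial F/\partial z_u]$, gives
\[
\E[\chi\,z_e^*(\partial^kp)z_e]=\E[\chi\tr\partial^kp]+\frac{D_e}N\E[\chi\,z_e^*(\partial^{k+1}p)z_e]+\beta_{e,k},
\]
where $\beta_{e,k}=\E\sum_{u,v}(\partial\chi/\partial z_{e,u})(\partial^kp)_{uv}z_{e,v}$. Apply this for $k=1,\dots,K-1$:
\[
\Phi'(x)=\sum_{k<K}\sum_e\frac{\dot D_eD_e^{k-1}}{N^k}\bigl(\E[\chi\tr\partial^kp]+\beta_{e,k}\bigr)
+\sum_e\frac{\dot D_eD_e^{K-1}}{N^K}\E[\chi\,z_e^*(\partial^Kp)z_e].
\]
The trace terms with $k\ge2$ cancel by Lemma~\ref{lem:path}. The one with $k=1$ vanishes because $I^\circ=0$.

On the support of $\chi$, \eqref{eq:positive} and Lemma~\ref{lem:derivative} give, for $k\le K$,
\[
\frac{D_e^{k-1}}{N^k}\norm{\partial^kp}\le N^{5/2}\vartheta^k,
\qquad\vartheta=\frac{3K^{3/2}B\sqrt n}{\eta N}\le N^{-5/K}.
\]
The last inequality uses $n\le N^{2-10/K}K^{-20}$. Since $\E\norm{z_e}^2=N$, the final sum in $\Phi'$ is at most $N^{9/2}\vartheta^K\le N^{-1/2}$ in absolute value. By \eqref{eq:cutoff} and Cauchy--Schwarz, the terms containing $\beta_{e,k}$ total at most $CKN^4e^{-\sqrt N/2}\le N^{-1/2}$. The two acceptance probabilities thus differ by
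\[
\frac{|\Phi(h)-\Phi(0)|}{\E\chi}\le\frac4{\eta\sqrt N}\le\frac1{100}.\qedhere
\]
\end{proof}

\section{Discussion}

The quadratic law in the smaller rank extends from states to channels, and finding the worst input adds $d^2$ queries, up to logarithms and powers of $1/\eps$. Several questions remain open.

The accuracy exponents in Theorem~\ref{thm:upper} are unlikely to be optimal. Theorem~\ref{thm:gate} and the result for states~\cite{LeeJo} suggest the rate $(d^2+q^2)/\eps^2$. Reaching it seems to require carrying information about the certificate from one round to the next.

At fixed accuracy and $q<d$, our lower bound has exponent $2-O(\eps^{1/10})$ in $d$. We expect the exponent $2$ at every small fixed accuracy. The unknown channel in that construction has Kraus rank at least $d$, so we also have not shown that the $d^2$ term is necessary when both ranks are small.

Theorem~\ref{thm:parallel} determines the parallel complexity at $q=d$ but leaves gaps at other ranks. Finally, all our bounds count queries. We have not analyzed the gate cost of the measurements.

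\section*{AI usage disclosure}

This manuscript, including its proofs, was produced by an AI system and has not been refereed.

\end{document}
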